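# CONDITIONAL EXPECTATION GIVEN A PRODUCT OF σ-LATTICES: REDUCTION TO INDEPENDENT VARIABLES, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brunk [4] showed that much of the theory of conditional expectation survives when the σ-field is replaced by a σ-lattice, although the resulting operator, isotonic regression, is not linear. The theory of functions of independent variables seems to need linearity throughout. In that theory one integrates out one variable at a time and writes $X-EX$ as a sum of martingale differences. For σ-lattices neither step is available. Smoothing a two-way table by rows and then by columns need not give its isotonic regression, and projections on expanding cones need not form a martingale.

We show that, for a large class of inequalities, nothing is lost. Consider a product of $d$ probability spaces, each carrying a σ-lattice. Let $Y$ be the conditional expectation of a square integrable $X$ given the product σ-lattice. The main result, Theorem 3.1, is that $X$ can be rearranged into a function $X^*$ of independent variables $U_0,\dots,U_d$ in such a way that $Y$ becomes the ordinary conditional expectation $E(X^*\mid U_0)$. The same rearrangement turns prescribed variables $Z_j$ which are increasing in the $i$th coordinate into variables which do not depend on $U_i$. It does not raise the expectation of any nonnegative, lower semicontinuous, submodular function $\Psi$ of $X$ and the $Z_j$.

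A transfer principle follows (Theorem 3.2). Suppose an inequality
$$E\Lambda(X,EX)\le E\Psi(X,Z_1,\dots,Z_k),$$
with $\Lambda\ge0$ and $\Psi$ of this kind, holds for all functions of independent variables. Then it holds for σ-lattices with the same constants, when $EX$ is replaced by $Y$ and "does not depend on" by "is increasing in." Section 4 obtains in this way the Efron–Stein inequality, subadditivity of entropy, the bounded differences inequality and an isoperimetric inequality. It also determines for which of Brunk's likelihood problems the deviance is subadditive.

Particular inequalities of this type are known in the theory of monotonicity testing, where they are called directed inequalities, and each has needed its own proof. On the discrete cube there are the edge inequality of Goldreich et al. [12] and the inequality of Khot, Minzer and Safra [14], sharpened in [18]. Black, Chakrabarty and Seshadhri [2] extended the latter to grids of side $n$, losing a factor $\log n$. Poincaré inequalities were proved by Ferreira Pinto [10] on the solid cube and by Fei and Ferreira Pinto [9] on the discrete cube. The parallel with the classical inequalities is remarked on in [2] and [10]; Theorem 3.2 gives a general reason for it.

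The closest earlier idea is that of the tracker functions of [2], which grew out of the splitting operator of [14]. One sorts the function along a random set of coordinates and applies a classical inequality to the value left at a given point. The mean of that value is not in general the isotonic regression. The new step, taken in Section 2, is to withhold just enough of the sorting to make the mean exactly $Y$.

**2. Random sorting on a finite product.** Let $\Omega_1,\dots,\Omega_d$ be finite sets, each with a reflexive and transitive relation $\le$. We write $a\sim b$ if $a\le b\le a$, and $a<b$ if $a\le b$ but not $a\sim b$. The product $\Omega$ carries the coordinatewise order and the uniform probability.

A function $Z$ is *increasing* if $x\le y$ implies $Z(x)\le Z(y)$. It is *$i$-increasing on $B$* if this holds for those $x,y\in B$ which differ only in coordinate $i$. An *upper set* is a set whose indicator is increasing. A set $B$ is a *block* if $x,z\in B$ and $x\le y\le z$ imply $y\in B$. A function $\Psi:\mathbb R^k\to(-\infty,\infty]$ is *submodular* if
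$$\Psi(p\wedge q)+\Psi(p\vee q)\le\Psi(p)+\Psi(q),$$
the minimum and maximum being taken coordinatewise.

Fix a function $X$ on $\Omega$, and let $Y$ be the increasing function closest to $X$ in the sense of least squares.

THEOREM 2.1. *There are independent random variables $U_1,\dots,U_d$, each with finitely many values, and an operator $T$ on the functions on $\Omega$, depending on $U_1,\dots,U_d$, with the following properties.*

(2.1) *$E[(TX)(x)]=Y(x)$ for every $x\in\Omega$.*

(2.2) *If $Z$ is $i$-increasing on $\Omega$, then $TZ$ does not depend on $U_i$.*

(2.3) *For all values of the $U_i$, every level set $B$ of $Y$, all functions $W_1,\dots,W_k$ and every submodular $\Psi$,*
$$\sum_B\Psi(TW_1,\dots,TW_k)\le\sum_B\Psi(W_1,\dots,W_k).$$

Every real function of one variable is submodular. Thus (2.3) implies that $TW$ is a rearrangement of $W$ on each level set of $Y$.

The operator is built from exchanges. Let $\mathcal P$ be a partition of $\Omega$ into blocks, and let $a<b$ in $\Omega_j$. Consider the pairs $u,v\in\Omega$ which have $u_j=a$ and $v_j=b$, agree in the other coordinates, and lie in the same block of $\mathcal P$. These pairs are disjoint. The *exchange* $C=C(\mathcal P)$ associated with $(j,a,b)$ is defined by
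$$CW(u)=W(u)\wedge W(v),\qquad CW(v)=W(u)\vee W(v)$$
on each such pair, and by $CW=W$ elsewhere. The first lemma is a version, for blocks, of a familiar property of sorting (cf. [6], [12]).

LEMMA 2.1. *If $Z$ is $i$-increasing on each block of $\mathcal P$, so is $CZ$. If also $i=j$, then $CZ=Z$.*

PROOF. The case $i=j$ is immediate. Let $i\ne j$, and let $x\le y$ lie in a block $B\in\mathcal P$ and differ only in coordinate $i$. If $x_j\notin\{a,b\}$, neither value changes.

Suppose $x_j=a$, and obtain $x',y'$ from $x,y$ by changing the $j$th coordinate to $b$. If $y'\in B$, then $x'\in B$ because $x\le x'\le y'$. In that case
$$CZ(x)=Z(x)\wedge Z(x')\le Z(y)\wedge Z(y')=CZ(y).$$
If $y'\notin B$, then $CZ(x)\le Z(x)\le Z(y)=CZ(y)$. The case $x_j=b$ follows on reversing all the orders and the sign of $Z$.

Let $m$ be a function on $\Omega$. We call $(\mathcal P,m)$ *admissible* if, for each $B\in\mathcal P$, the function $Y$ is constant on $B$ and
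$$\sum_B(m-Y)=0,\qquad\sum_{B\cap A}(m-Y)\le0\quad\text{for all upper sets }A.\tag{2.4}$$

LEMMA 2.2. *The partition into level sets of $Y$ is admissible with $m=X$. If $(\mathcal P,m)$ is admissible, and the inequality in (2.4) is an equality for some $B$ and $A$, then admissibility is kept when $B$ is split into $B\cap A$ and $B\setminus A$.*

PROOF. A level set $B$ of $Y$ is a block. For small $\eta>0$ the functions $Y+\eta1_{B\cap A}$ and $Y-\eta1_B$ are increasing, so neither is closer to $X$ than $Y$ is. This gives (2.4).

For the second statement, both parts of $B$ are blocks, and $m-Y$ has sum zero on each. Let $A'$ be an upper set. The sum over $B\cap A\cap A'$ is nonpositive because $A\cap A'$ is an upper set. The sum over $(B\setminus A)\cap A'$ equals the sum over $B\cap(A\cup A')$, which is also nonpositive.

Splitting at a tight constraint is a standard device for submodular systems (cf. [11]). We use it to regulate the exchanges.

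LEMMA 2.3. *Let $G$ be a random function on $\Omega$ with finitely many possible values, let $(\mathcal P,EG)$ be admissible, and fix $(j,a,b)$. There are partitions into blocks $\mathcal P=\mathcal P_0,\mathcal P_1,\dots,\mathcal P_r$, each refining the one before, and probabilities $p_0,\dots,p_r$, with the following property. If an index $I$ is drawn with these probabilities, independently of $G$, then $(\mathcal P_r,E[C(\mathcal P_I)G])$ is admissible.*

PROOF. Set $m_0=EG$. Suppose $p_0,\dots,p_{l-1}$ have been chosen and $(\mathcal P_l,m_l)$ is admissible. The function
$$h_l=E[C(\mathcal P_l)G-G]$$
has sum zero on each block of $\mathcal P_l$. Let $p_l$ be the largest number in $[0,\,1-p_0-\dots-p_{l-1}]$ for which $(\mathcal P_l,m_l+p_lh_l)$ is admissible. Put $m_{l+1}=m_l+p_lh_l$.

If $p_0+\dots+p_l=1$, stop and put $r=l$. Otherwise one of the finitely many inequalities (2.4) prevents a further increase of $p_l$. There are then $B\in\mathcal P_l$ and an upper set $A$ with
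$$\sum_{B\cap A}(m_{l+1}-Y)=0,\qquad\sum_{B\cap A}h_l>0.$$
The second relation shows that $B\cap A$ is neither empty nor all of $B$. Split $B$ as in Lemma 2.2 to obtain $\mathcal P_{l+1}$.

Fewer than $|\Omega|$ splittings are possible, so the process stops. Finally,
$$m_{r+1}=EG+\sum_lp_lh_l=E[C(\mathcal P_I)G].$$

PROOF OF THEOREM 2.1. A *round* is a list of all triples $(j,a,b)$ with $a<b$ in $\Omega_j$. We run through $|\Omega|!$ rounds, starting from $G=X$ and the partition into level sets of $Y$. At each triple we apply Lemma 2.3 with a new independent index $I$. We then replace $G$ by $C(\mathcal P_I)G$ and the current partition by $\mathcal P_r$. The partitions and the probabilities are determined by the distribution of $G$, so only the indices are random.

Let $T'$ be the product of the exchanges performed, and let $\mathcal Q$ be the last partition. Then $(\mathcal Q,m)$ is admissible, where $m=E[T'X]$.

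Let $\pi_i$ be uniformly distributed over the permutations of $\Omega_i$ satisfying $\pi_ia\sim a$ for all $a$. Take these permutations independent of each other and of the indices. The map $\pi=(\pi_1,\dots,\pi_d)$ carries every block onto itself. Define
$$(TW)(x)=(T'W)(\pi x),$$
and let $U_i$ consist of $\pi_i$ and the indices drawn at triples with $j=i$.

An exchange replaces the vectors $p,q$ of values of $(W_1,\dots,W_k)$ at two points by $p\wedge q$ and $p\vee q$. The two points lie in the same level set of $Y$. This proves (2.3); the observation goes back to Lorentz [16].

Let $Z$ be $i$-increasing on $\Omega$. By Lemma 2.1 and induction, its image at every stage is $i$-increasing on the blocks of the current partition, and the exchanges with $j=i$ leave that image unchanged. Hence $T'Z$ does not depend on their indices. Moreover, $T'Z$ has equal values at equivalent points which differ only in coordinate $i$. So $TZ$ does not depend on $\pi_i$ either. This proves (2.2).

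To prove (2.1), fix the values of the indices, and let $\rho(x)$ be the number of points $y\le x$. An exchange which changes $G$ strictly increases $\sum\rho G$. Since $G$ is always one of the at most $|\Omega|!$ rearrangements of $X$, there is a round in which it does not change. The later rounds use finer partitions and do not change it either. Therefore $T'X(u)\le T'X(v)$ whenever $u,v$ lie in one block of $\mathcal Q$, differ only in one coordinate $j$, and have $u_j<v_j$.

The function $\bar m=E[TX]$ is the average of $m$ over equivalence classes. By the preceding paragraph it is $j$-increasing on each $B\in\mathcal Q$, for every $j$. Two comparable points of a block can be joined within the block by raising one coordinate at a time, so $\bar m$ is increasing on $B$.

Since $Y$ is constant on $B$, the set $\{x\in B:\bar m(x)>Y(x)\}$ has the form $B\cap A$ with $A$ an upper set. It is a union of equivalence classes, so (2.4) gives $\sum_{B\cap A}(\bar m-Y)\le0$, and the set is empty. Also $\sum_B(\bar m-Y)=0$. Hence $\bar m=Y$ on $B$, and the theorem is proved.

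**3. Conditional expectation given a product of σ-lattices.** Let $(\Omega,\mathcal A,\mu)$ be the product of arbitrary probability spaces $(\Omega_i,\mathcal A_i,\mu_i)$, $i=1,\dots,d$. Let $\mathcal L_i\subset\mathcal A_i$ contain $\varnothing$ and $\Omega_i$ and be a σ-lattice, that is, closed under countable union and countable intersection.

For $S\subset\{1,\dots,d\}$, an *$S$-rectangle* is a set $A_1\times\dots\times A_d$ with $A_i\in\mathcal L_i$ for $i\in S$ and $A_i\in\mathcal A_i$ otherwise. Let $\mathcal M_S$ be the σ-lattice generated by the $S$-rectangles. We write $\mathcal M_i$ for $\mathcal M_{\{i\}}$ and $\mathcal M$ for $\mathcal M_{\{1,\dots,d\}}$. As in [4], $R(\mathcal M_S)$ is the class of random variables $Z$ with $[Z>a]\in\mathcal M_S$, up to a null set, for all real $a$. For $X\in L_2$, the conditional expectation $E(X\mid\mathcal M_S)$ is the closest point to $X$ in $R(\mathcal M_S)\cap L_2$.

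If the $\Omega_i$ are finite ordered sets and $\mathcal L_i$ consists of the upper sets, then $R(\mathcal M_S)$ consists of the functions increasing in each coordinate in $S$. If $\mathcal L_i=\{\varnothing,\Omega_i\}$ for all $i$, it consists of the functions which do not depend on those coordinates, and $E(X\mid\mathcal M)=EX$.

A function of independent variables is said to be *free of* some of them if it is almost surely a function of the others. We call $\Psi$ a *cost* if it takes values in $[0,\infty]$ and is lower semicontinuous and submodular. The value $\infty$ allows constraints: a cost remains a cost when it is set equal to $\infty$ outside a closed set which is stable under $\wedge$ and $\vee$.

THEOREM 3.1. *Let $X\in L_2$, $Y=E(X\mid\mathcal M)$, and $Z_j\in R(\mathcal M_{S_j})$ for $j=1,\dots,k$. There are independent random vectors $U_0,U_1,\dots,U_d$ and real Borel functions $X^*,Y^*,Z_1^*,\dots,Z_k^*$ of them with the following properties.*

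(3.1) *$Y^*=E(X^*\mid U_0)$, and $Z_j^*$ is free of the $U_i$ with $i\in S_j$.*

(3.2) *$(Y^*,X^*)$ has the distribution of $(Y,X)$, and $(Y^*,Z_j^*)$ has that of $(Y,Z_j)$.*

(3.3) *For every cost $\Psi$ and every Borel function $\chi\ge0$,*
$$E[\chi(Y^*)\Psi(X^*,Z_1^*,\dots,Z_k^*)]\le E[\chi(Y)\Psi(X,Z_1,\dots,Z_k)].$$

The proof uses two approximations and a representation theorem.

LEMMA 3.1. *A cost which is not identically infinite is the increasing limit of bounded continuous costs.*

PROOF. Put $\delta(p,q)=\sum_l|\arctan p_l-\arctan q_l|$ and
$$\Psi_N(p)=\inf_q\{\Psi(q)+N\delta(p,q)\}.$$
These functions are bounded and continuous. They increase to $\Psi$ because $\Psi$ is nonnegative and lower semicontinuous. Their submodularity follows, as in [20], from that of $\Psi$ and the inequality
$$\delta(p\wedge p',q\wedge q')+\delta(p\vee p',q\vee q')\le\delta(p,q)+\delta(p',q').$$

LEMMA 3.2. *Under the hypotheses of Theorem 3.1 there is a sequence of finite products as in Section 2, carrying functions $X^n$ and $Z_j^n$, with the following properties. Each $Z_j^n$ is increasing in the coordinates in $S_j$. The second moments of the $X^n$ are bounded. If $Y^n$ is the closest increasing function to $X^n$, then $(Y^n,X^n,Z_1^n,\dots,Z_k^n)$ converges in distribution to $(Y,X,Z_1,\dots,Z_k)$.*

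PROOF. The finite unions of $S$-rectangles form a lattice. The sets which can be approximated in measure by such unions therefore form a σ-lattice, and this contains $\mathcal M_S$.

Call a function *$S$-simple* if it is a constant plus a positive linear combination of indicators of such unions. Approximating finitely many of the sets $[Z>a]$, we see that each $Z\in R(\mathcal M_S)$ is a limit in probability of $S$-simple functions. If $Z\in L_2$, it is also such a limit in $L_2$. Choose $\varnothing$-simple $X^n\to X$ in $L_2$, $\{1,\dots,d\}$-simple $\tilde Y^n\to Y$ in $L_2$, and $S_j$-simple $Z_j^n\to Z_j$ in probability.

For fixed $n$, take the finite field in $\Omega_i$ generated by the $i$th sides of all the rectangles used. Let $\Omega_i^n$ be the set of its atoms of positive mass. Put $a\le b$ if every set of this field which belongs to $\mathcal L_i$ and contains $a$ also contains $b$. On the product of the $\Omega_i^n$, the function $\tilde Y^n$ is increasing and $Z_j^n$ is increasing in the coordinates in $S_j$.

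Each set $\{b:b\ge a\}$ is, up to a null set, a finite intersection of members of $\mathcal L_i$. Hence every increasing function on this product belongs to $R(\mathcal M)$. Let $Y^n$ be the one closest to $X^n$ in $L_2(\mu)$. Then $\|X^n-Y^n\|\le\|X^n-\tilde Y^n\|$, and the right side tends to $\|X-Y\|$. The projection inequality ([4], Corollary 2.1) now gives
$$\|Y^n-Y\|^2\le\|X-Y^n\|^2-\|X-Y\|^2\to0.$$

It remains to make the masses equal. For fixed $n$, $Y^n$ depends continuously on the masses, so an arbitrarily small change makes them rational. We then replace each point of each factor by a suitable number of mutually equivalent copies of equal mass. This last step does not alter the joint distribution of $Y^n$, $X^n$ and the $Z_j^n$.

An array $(V_\alpha)$, $\alpha\in\mathbb N^d$, is *separately exchangeable* if its distribution is unchanged by permuting the values of each index separately. We use the theorem of Aldous and Hoover ([1]; [13], Corollary 7.23). It states that such an array of random vectors has the distribution of
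$$F\big(\xi_{S,\alpha_S}:S\subset\{1,\dots,d\}\big),\qquad\alpha\in\mathbb N^d.\tag{3.4}$$
Here $F$ is a Borel function, $\alpha_S=(\alpha_i)_{i\in S}$, and the variables $\xi_{S,\alpha_S}$ are independent and uniform on $[0,1]$.

PROOF OF THEOREM 3.1. Apply Theorem 2.1 to $X^n$ on the $n$th product of Lemma 3.2. Take infinitely many independent copies of each of the $d$ auxiliary variables. Let $T_\alpha$ be the operator formed from the $\alpha_i$th copy of the $i$th variable, $i=1,\dots,d$. With $\omega$ an independent uniform point of the product, put
$$V_\alpha^n=\big(Y^n(\omega),\,T_\alpha X^n(\omega),\,T_\alpha Z_1^n(\omega),\dots,T_\alpha Z_k^n(\omega)\big).$$

This array is separately exchangeable. By (2.3), the components of each entry have the distributions of $Y^n,X^n,Z_1^n,\dots,Z_k^n$. The arrays are therefore tight. A subsequence converges in distribution to a separately exchangeable array
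$$V_\alpha=(Y_\alpha,X_\alpha,Z_{1,\alpha},\dots,Z_{k,\alpha}),$$
which we take in the form (3.4).

Let $(Y^*,X^*,Z_1^*,\dots,Z_k^*)$ be the entry with $\alpha=(1,\dots,1)$, and write $\xi_S$ for the arguments of $F$ in that entry. Define
$$U_0=\xi_\varnothing,\qquad U_i=(\xi_S:S\ne\varnothing,\ \min S=i).$$

By (2.2), the component $T_\alpha Z_j^n(\omega)$ is unchanged when the indices $\alpha_i$, $i\in S_j$, are changed. This property passes to the limit. Thus $Z_j^*$ is almost surely unchanged when all the $\xi_S$ with $S\cap S_j\ne\varnothing$ are replaced by independent copies. By Fubini's theorem it is free of those $\xi_S$, and hence of the $U_i$ with $i\in S_j$. In the same way, every $Y_\alpha$ equals $Y^*$, which is a function of $U_0$.

By (2.3), the inequality (3.3) holds for the $n$th approximation. It passes to the limit when $\chi$ and $\Psi$ are bounded and continuous, and so do the identities of distribution in (3.2). For fixed bounded $\Psi$, the inequality compares two finite measures on the line, so it extends to Borel $\chi\ge0$. Lemma 3.1 and monotone convergence then give (3.3) for all costs.

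Finally, given $\omega$, the variables $T_{(l,\dots,l)}X^n(\omega)$, $l=1,2,\dots$, are independent. By (2.1) they have mean $Y^n(\omega)$. The mean square of the difference between $Y^n(\omega)$ and the average of the first $N$ of them is therefore at most $K/N$, where $K=\sup_nE(X^n)^2$. By Fatou's lemma,
$$E\Big(\frac1N\sum_{l=1}^NX_{(l,\dots,l)}-Y^*\Big)^2\le\frac KN.$$
Conditioning on $U_0$ and applying Jensen's inequality gives $E\big(E(X^*\mid U_0)-Y^*\big)^2\le K/N$ for every $N$. This completes the proof of (3.1) and of the theorem.

THEOREM 3.2. *Fix subsets $S_1,\dots,S_k$ of $\{1,\dots,d\}$, a Borel function $\Lambda\ge0$ on the plane, and a cost $\Psi$. The following statements are equivalent.*

(a) *Whenever $X,Z_1,\dots,Z_k$ are real functions of independent variables $\zeta_1,\dots,\zeta_d$, with $X\in L_2$ and $Z_j$ free of the $\zeta_i$ with $i\in S_j$,*
$$E\Lambda(X,EX)\le E\Psi(X,Z_1,\dots,Z_k).$$

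(b) *On every product of $d$ probability spaces with σ-lattices, if $X\in L_2$, $Y=E(X\mid\mathcal M)$ and $Z_j\in R(\mathcal M_{S_j})$, then almost surely*
$$E\{\Lambda(X,Y)\mid Y\}\le E\{\Psi(X,Z_1,\dots,Z_k)\mid Y\}.$$

PROOF. Statement (a) is the case $\mathcal L_i=\{\varnothing,\Omega_i\}$ of (b). Conversely, assume (a) and form the variables of Theorem 3.1. By (3.1) we may apply (a) with $U_0$ held fixed and $\zeta_i=U_i$. This gives
$$E\{\Lambda(X^*,Y^*)\mid U_0\}\le E\{\Psi(X^*,Z_1^*,\dots,Z_k^*)\mid U_0\}.$$
Multiply by $\chi(Y^*)$ and take expectations. Using (3.2) on the left and (3.3) on the right, we obtain
$$E[\chi(Y)\Lambda(X,Y)]\le E[\chi(Y)\Psi(X,Z_1,\dots,Z_k)]$$
for every Borel $\chi\ge0$. This is (b).

REMARK 3.1. Submodularity cannot be dropped from Theorem 3.1. Take the chain $0<1$ with equal masses. Let $X$ have the values $x_1,x_0$ and $Z$ the values $z_0,z_1$, in that order, where $x_0<x_1$ and $z_0<z_1$. Then $Y$ is constant, and (3.1) and (3.2) force $X^*$ to be independent of $U_0$, hence of $Z^*$. For a finite function $\Psi$, the inequality in (3.3) becomes
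$$\Psi(x_0,z_0)+\Psi(x_1,z_1)\le\Psi(x_0,z_1)+\Psi(x_1,z_0).$$

REMARK 3.2. The variables $U_i$ need not resemble the coordinates of $\Omega$. Theorem 3.2 therefore applies to inequalities valid for all product measures, and does not directly transfer those special to one measure.

**4. Applications.** Throughout, $\mu$ is a product probability and $Y=E(X\mid\mathcal M)$. We include short proofs of the classical statements (a) which are needed; see [3] for that theory. In these proofs $E_S$ denotes integration over the $\zeta_i$ with $i\in S$, and $X_i=E(X\mid\zeta_1,\dots,\zeta_i)$.

Let $\Phi$ be twice continuously differentiable on a compact interval $J$, with $\Phi''>0$. Following [4], put
$$\Delta(x,z)=\Phi(x)-\Phi(z)-(x-z)\Phi'(z).$$
This function is submodular on $J^2$, since it differs from $-x\Phi'(z)$ by functions of one variable. For $d=1$, Theorem 3.2 thus recovers in this setting Brunk's result that $Y$ minimizes $E\Delta(X,Z)$ over $Z\in R(\mathcal M)$. Write
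$$D(X\mid\mathcal M_S)=E\Delta\big(X,E(X\mid\mathcal M_S)\big)=E\Phi(X)-E\Phi\big(E(X\mid\mathcal M_S)\big).$$
For σ-fields, the condition on $\Phi$ in the next theorem is known from [15] and [5].

THEOREM 4.1. *Suppose $1/\Phi''$ is concave on $J$. Let $w_j\ge0$ satisfy $\sum_{j:\,i\in S_j}w_j\ge1$ for each $i$. If $X$ and $Z_j\in R(\mathcal M_{S_j})$ take values in $J$, then*
$$E\{\Delta(X,Y)\mid Y\}\le\sum_jw_jE\{\Delta(X,Z_j)\mid Y\}.\tag{4.1}$$
*In particular,*
$$D(X\mid\mathcal M)\le\sum_{i=1}^dD(X\mid\mathcal M_i).\tag{4.2}$$
*If $1/\Phi''$ is not concave, (4.2) fails for some $X$ on a $2\times2$ table with equal masses and the usual order.*

PROOF. Let $V=1/\Phi''$. If $V$ is concave, then $u^2/V(y)$ is convex in $(u,y)$. Hence
$$\Delta(x,z)=\int_0^1\frac{(1-s)(x-z)^2}{V(z+s(x-z))}\,ds$$
is convex in $(x,z)$.

Consider functions of independent variables with values in $J$, and let $Z$ be free of the variables in $S$. Put $W_i=E_{S\cap\{i+1,\dots,d\}}X$. Then
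$$E\Delta(X,Z)\ge E\Delta(X,E_SX)=\sum_{i\in S}E\Delta(W_i,E_{\{i\}}W_i)\ge\sum_{i\in S}E\Delta(X_i,X_{i-1}).$$
The last step is Jensen's inequality, applied to integration over $\zeta_{i+1},\dots,\zeta_d$. Also $\sum_{i=1}^dE\Delta(X_i,X_{i-1})=E\Delta(X,EX)$. Summing with weights $w_j$ proves (a) for the cost equal to $\sum_jw_j\Delta(x,z_j)$ on $J^{k+1}$ and to $\infty$ elsewhere. Theorem 3.2 gives (4.1). The choice $Z_i=E(X\mid\mathcal M_i)$ gives (4.2).

If $V$ is not concave, there are interior points $a_0>a_1$ of $J$ such that the mean $\bar V$ of $V(a_0)$ and $V(a_1)$ exceeds $V(\bar a)$, where $\bar a=(a_0+a_1)/2$. Put
$$X(s,t)=a_s+\eta(-1)^tV(a_s),\qquad s,t\in\{0,1\}.$$
For small $\eta>0$ this is decreasing in both coordinates, so its conditional expectations are ordinary averages. Then (4.2) reads
$$E\Phi(E_{\{1\}}X)-\Phi(EX)\le E\Phi(X)-E\Phi(E_{\{2\}}X).$$
As $\eta\to0$, the two sides are asymptotic to $\frac12\eta^2\bar V^2/V(\bar a)$ and $\frac12\eta^2\bar V$. The inequality therefore fails.

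For $\Phi(x)=x^2$ the same proof applies on the whole line. It gives the inequality of Efron and Stein [7] for σ-lattices:
$$\|X-E(X\mid\mathcal M)\|^2\le\sum_{i=1}^d\|X-E(X\mid\mathcal M_i)\|^2,\qquad X\in L_2.$$
This reduces the Poincaré inequality of [10] to its one-dimensional case. A footnote in that paper notes that the classical argument for such a reduction does not appear to carry over.

Theorem 4.1 also separates the three extremum problems of [4], Section 4. Let $X(x)$ be the sample mean in cell $x$ of a finite $d$-way layout with ordered factors and proportional cell sizes $n\prod_i\mu_i\{x_i\}$. Suppose the observations come from a one-parameter exponential family with variance function $V$, and take $\Phi''=1/V$. Then $2nD(X\mid\mathcal M)$ is the deviance of the increasing fit. Similarly, $2nD(X\mid\mathcal M_i)$ is the sum of the one-way deviances over all lines parallel to the $i$th axis.

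In the normal, Poisson and binomial problems $V$ is concave, so *the deviance of the $d$-way fit never exceeds the sum of the one-way deviances*. Sample means on the boundary are included by continuity. In the gamma problem $V$ is strictly convex, and the statement is false.

The next result extends McDiarmid's inequality [17], with its constants unchanged.

THEOREM 4.2. *Let $X\in L_2$. Suppose that for each $i$ there is a $Z_i\in R(\mathcal M_i)$ with $|X-Z_i|\le c_i/2$, and let $v=\sum c_i^2>0$. Then for real $\lambda$ and $t>0$,*
$$E\{e^{\lambda(X-Y)}\mid Y\}\le e^{\lambda^2v/8},\qquad P\{|X-Y|\ge t\mid Y\}\le2e^{-2t^2/v}.$$

PROOF. In the classical case, $X_i$ lies within $c_i/2$ of a function of $\zeta_1,\dots,\zeta_{i-1}$. Hoeffding's lemma, applied successively to the differences $X_i-X_{i-1}$, gives $Ee^{\lambda(X-EX)}\le e^{\lambda^2v/8}$.

The closed set where $|x-z_i|\le c_i/2$ for all $i$ is stable under $\wedge$ and $\vee$. Apply Theorem 3.2 with the cost equal to $e^{\lambda^2v/8}$ on this set and to $\infty$ elsewhere. The tail bound follows from Markov's inequality.

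On a finite ordered product, the hypothesis holds if raising the $i$th coordinate never *lowers* $X$ by more than $c_i$. Indeed, take $Z_i(x)$ to be $-c_i/2$ plus the maximum of $X$ over the points below $x$ on its $i$th line. No bound is placed on how much $X$ may rise. With all $c_i=1$, the function is within $O(\sqrt d)$ of its isotonic regression on most of the space, although their uniform distance can be $d/2$.

Hypotheses on sums of the differences $X-Z_i$ need not be stable under $\wedge$ and $\vee$. They can still be handled, because (4.1) holds on each level set separately. We use the differential inequality of Herbst (see [3], Chapter 6), and restrict this result to finite spaces.

THEOREM 4.3. *Let $\Omega$ be finite, let $Z_i\in R(\mathcal M_i)$ satisfy $Z_i\le X$, and let $\lambda\ge0$.*

(i) *If $\sum_i(X-Z_i)^2\le v$ for a constant $v$, then $E(e^{\lambda X}\mid\mathcal M)\le\exp(\lambda Y+\lambda^2v/2)$.*

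(ii) *If $X-Z_i\le1$ for each $i$ and $\sum_i(X-Z_i)\le X$, then $E(e^{\lambda X}\mid\mathcal M)\le\exp\{(e^\lambda-1)Y\}$.*

PROOF. Fix a point $x$ of positive mass, and put $\psi(\lambda)=\log E(e^{\lambda X}\mid\mathcal M)(x)$. For a set $B$ of positive mass, let $\psi_B(\lambda)$ be the logarithm of the average of $e^{\lambda X}$ over $B$. The function $\psi$ is continuous. At each $\lambda$ it equals $\psi_B(\lambda)$, where $B$ is the level set of $E(e^{\lambda X}\mid\mathcal M)$ containing $x$.

The $\psi_B$ are analytic and finite in number. Except at isolated values of $\lambda$, therefore, $\psi$ coincides with this $\psi_B$ in a neighborhood of $\lambda$. At such a $\lambda>0$, apply (4.1) on $B$ to $e^{\lambda X}$ and $e^{\lambda Z_i}$, with $\Phi(u)=u\log u$. Writing $\tau(u)=e^{-u}+u-1$, we obtain
$$(\lambda\psi'-\psi)e^\psi\le\frac1{\mu(B)}\int_Be^{\lambda X}\sum_i\tau\big(\lambda(X-Z_i)\big)\,d\mu.$$

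In case (i), the bound $\tau(u)\le u^2/2$ for $u\ge0$ gives $(\psi/\lambda)'\le v/2$. In case (ii), the bound $\tau(\lambda u)\le u\tau(\lambda)$ for $0\le u\le1$ gives $(1-e^{-\lambda})\psi'\le\psi$. Thus $\psi/(e^\lambda-1)$ is nonincreasing.

Projection on $R(\mathcal M)$ is continuous and commutes with increasing affine maps. Since $(e^{\lambda X}-1)/\lambda\to X$, it follows that $\psi(\lambda)/\lambda\to Y(x)$ as $\lambda\downarrow0$. Both conclusions now follow by integration.

Averaging over level sets shows that $e^{\lambda X}/E(e^{\lambda X}\mid\mathcal M)$ has expectation one. Hence (i) yields $P(X-Y\ge t)\le e^{-t^2/2v}$ for $t>0$, and (ii) yields $E\exp\{\lambda X-(e^\lambda-1)Y\}\le1$.

The last application is an isoperimetric inequality of Talagrand's type [19], including its logarithmic factor. The classical half of the proof uses a stopped martingale, in the spirit of [8].

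THEOREM 4.4. *Let $Z_i^-\le X\le Z_i^+$ take values in $\{0,1\}$, with $Z_i^\pm\in R(\mathcal M_i)$. Put $N=\sum_i(Z_i^+-Z_i^-)$ and $Q=Y\wedge(1-Y)$. Then*
$$Q\sqrt{\log(1/Q)}\le6\,E\{\sqrt N\mid Y\},$$
*the left side being zero when $Q=0$.*

PROOF. The variable $N$ counts those $Z_i^\pm$ which differ from $X$. The square root of this count is submodular on $\{0,1\}^{2d+1}$, as can be checked two coordinates at a time. For two of the $z$'s, use concavity of the square root. For $x$ and one $z$, raising $z$ increases the count when $x=0$ and decreases it when $x=1$. The constraints $z_i^-\le x\le z_i^+$ are stable under $\wedge$ and $\vee$. By Theorem 3.2 it suffices to treat the classical case.

By symmetry, assume $0<p=EX\le\frac12$, and put $L=\log(1/p)$. Let $\theta_i=X_i/X_{i-1}-1$, with $\theta_i=0$ when $X_{i-1}=0$. Then $\theta_i\ge-1$ and $E_{\{i\}}\theta_i=0$. Hence $a_i=E_{\{i\}}|\theta_i|$ is at most $2$, and it depends only on $\zeta_1,\dots,\zeta_{i-1}$. Let $e_i$ be the indicator of the event $\sum_{l<i}a_l^2\le L$, so that $\sum_ie_ia_i^2\le L+4$. Set
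$$\Gamma=E\Big[X\sum_ie_i\theta_i\Big].$$

Since $Z_i^\pm$ are free of $\zeta_i$,
$$E[Xe_i\theta_i]=E[(X-Z_i^-)e_i\theta_i]\le\tfrac12E[(Z_i^+-Z_i^-)e_ia_i].$$
The Cauchy–Schwarz inequality gives $2\Gamma\le\sqrt{L+4}\,E\sqrt N$.

For a lower bound, let $H$ be the event $\sum_{l\le d}a_l^2>L$. First,
$$\Gamma=\sum_iE[e_iX_{i-1}\theta_i^2]\ge E\Big[X\sum_ie_ia_i^2\Big]\ge L\,E[X1_H].$$
Next, $\sigma=\sum_ie_i$ is a stopping time, and $\sigma=d$ off $H$. The inequalities $\theta\ge\log(1+\theta)$ and $u\log(u/p)\ge-p/e$ give
$$\Gamma\ge E[X\log(X_\sigma/p)]=E[X_\sigma\log(X_\sigma/p)]\ge L\,E[X1_{H^c}]-p/e.$$
Adding the two bounds, we find $p(L-1/e)\le\sqrt{L+4}\,E\sqrt N$. For $L\ge\log2$ we have $(L-1/e)/\sqrt{L+4}\ge\sqrt L/6$, and the theorem follows.

On a finite ordered product, let $Z_i^+(x)$ be the maximum of $X$ below $x$ on its $i$th line, and $Z_i^-(x)$ the minimum of $X$ above $x$ on that line. Then $N(x)$ is the number of directions in which $x$ takes part in a violation of monotonicity. The increasing function $1_{[Y>1/2]}$ differs from $X$ with probability $EQ$. Theorem 4.4 thus strengthens Theorem 1.2 of [2]: it holds for arbitrary ordered factors and masses, has no loss of $\log n$, and gains the factor $\sqrt{\log(1/Q)}$.
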